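# Sharp Complexity of Relaxed Self-Adaptive Methods for Affine Split Problems with Multiple Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertia and relaxation are the two usual devices for speeding up algorithms for split variational inequalities. We determine what relaxation alone can achieve when there are $N\ge2$ output sets, the constraints are affine and the cost operators vanish. We allow every method that takes self-adaptive steps towards the individual sets, with relaxation parameters in $[0,2]$, and forms convex combinations of its iterates. Let $\kappa$ bound the squared condition numbers of the individual constraints, and let $\Gamma\ge40$ bound the squared regularity constant of their intersection. The optimal worst-case number of rounds for relative error $\varepsilon\le1/10$ is $\Theta(\sqrt\kappa\,\Gamma\log(1/\varepsilon))$, with absolute constants. Thus relaxation takes the square root of one condition number, whereas inertia takes the square root of both. For exact projections and sufficiently ill-conditioned problems we also find the exact minimax error at every round. The best speed-up over Cimmino's method tends to $(N+1)/(N-1)$ as the conditioning worsens, so Young's over-relaxation theorem for two subspaces has no analogue for three. As an application, we construct sparse systems on which no predetermined ordering and relaxation of Kaczmarz's method halves the error faster, in order of magnitude, than randomized Kaczmarz.

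**Keywords:** split inverse problems; multiple output sets; self-adaptive step sizes; over-relaxation; lower complexity bounds

**MSC:** 65K15; 47J25; 65F10; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. We write $VI(C,A)$ for the set of $p\in C$ such that $\langle Ap,x-p\rangle\ge0$ for all $x\in C$.

In a split problem, linear images of the unknown must solve further problems in other spaces. The subject began with the split feasibility problem of Censor and Elfving [2]. It was extended to variational inequalities in [3] and to several output sets in [4]. Alakoya and Mewomo [1] combined these extensions in the *split variational inequality problem with multiple output sets* (SVIPMOS):

$$\text{find } p\in\Omega:=\bigcap_{i=0}^N\Omega_i,\qquad \Omega_i:=T_i^{-1}VI(C_i,A_i).\tag{1}$$

Here the $T_i:H\to H_i$ are bounded linear operators, $H_0=H$ and $T_0=I$. Throughout, $m=N+1$ is the total number of sets.

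The algorithm of [1] computes a point $u_i$ from $T_ix$ by one step of Tseng's method [5]. It then forms

$$G_{i,\phi}\,x=x+\phi\,\eta_i(x)\,T_i^*(u_i-T_ix),\qquad \eta_i(x)=\frac{\|u_i-T_ix\|^2}{\|T_i^*(u_i-T_ix)\|^2},\tag{2}$$

with $G_{i,\phi}x=x$ if the denominator vanishes. Step sizes of this kind go back to Polyak [6] and López et al. [7]. The points (2) are averaged, and relaxation and inertia are added in order to improve the speed. No rate is proved in [1]. This raises the question of how much relaxation can gain when each output set has its own self-adaptive step.

There are two sources of ill-conditioning, and relaxation is known to help with each in isolation.

The first is the conditioning $\kappa$ of a single constraint. For quadratics, Chebyshev step sizes reduce $\kappa$ to $\sqrt\kappa$ [10], as do suitable random step sizes (see [11]). Relaxed exact line search was studied by Raydan and Svaiter [12], and Gonzaga and Schneider [13] combined it with Chebyshev roots. On the other hand, a fixed multiple of Polyak's step does not accelerate in the worst case [14].

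The second is the geometric conditioning $\Gamma$, which is large when the sets meet at small angles. For two subspaces, over-relaxed alternating projections reduce $\Gamma$ to $\sqrt\Gamma$. This is the two-block case of Young's theory of successive over-relaxation [8]; see Fält and Giselsson [9].

For affine problems the standard estimate is of order $\kappa\Gamma$, and inertia gives $\sqrt{\kappa\Gamma}$, up to logarithms (Remark 2). One might expect well-chosen weights and relaxation parameters to match inertia. An oracle lower bound cannot exclude this, because inertial methods use the same information.

We settle the question for methods built from the steps (2), with $0\le\phi\le2$, and convex combinations. For $N\ge2$, affine sets $C_i$ and $A_i=0$, we prove the following.

- For $\kappa\ge1$, $\Gamma\ge40$ and $\varepsilon\le1/10$, the optimal complexity is $\Theta(\sqrt\kappa\,\Gamma\log(1/\varepsilon))$ (Theorem 1). The lower bound holds even if the parameters are chosen with full knowledge of the problem. The upper bound uses only $\phi\le1$ and spectral bounds, and the spectral bounds can be dropped at a cost of $\log^3(2\kappa)$ in expectation.
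- For $\kappa=1$, we find the exact minimax error at every round, provided that the convergence factor of Cimmino's method exceeds $2\sqrt N/(N+1)$ (Theorem 2).
- For $\kappa=1$ and $\Gamma\to\infty$, a randomized method with one projection per step approaches the optimal rate, including its constant (Theorem 3).

The lower bounds also apply to the general problem (1), which contains these instances. The upper bounds are for affine problems only.

Our hard instances use spherical functions on a regular tree, which are classical in harmonic analysis [16,17]. The optimal method in Theorem 2 is an operator version of the non-backtracking walk [19]. The principle that positivity limits acceleration is familiar from conductance bounds for lifted Markov chains [20]. A different separation between two and three operators, concerning memory, is due to Ryu [21]. We are not aware of earlier sharp bounds for the class of methods considered here.

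Section 2 contains definitions and auxiliary results. Section 3 presents the algorithms, and Section 4 proves the main theorems. Applications are given in Section 5 and a numerical illustration in Section 6. Section 7 concludes.

## 2. Preliminaries

**Definition 1.** *Given $x_0\in H$, put $X_0=\{x_0\}$ and*

$$X_{n+1}=\operatorname{conv}\{G_{i,\phi}\,x:\ x\in X_n,\ 0\le i\le N,\ 0\le\phi\le2\}.$$

*A relaxation method is any rule whose output after $n$ rounds lies in $X_n$.*

The sets $X_n$ increase, since $\phi=0$ is allowed. There is no restriction on memory, on the number of parallel steps in a round, or on how the parameters are selected. The class contains cyclic, simultaneous, greedy, randomized and string-averaging schemes. It also contains their Mann and Ishikawa variants, and Halpern variants anchored at $x_0$.

**Definition 2.** *Problem (1) is affine if $\Omega\neq\emptyset$, every $C_i$ is a closed affine subspace and every $A_i=0$. In this case let $\Pi_i$ be the orthogonal projection onto $(C_i-C_i)^\perp$, and put $B_i=T_i^*\Pi_iT_i$. We assume $B_i\ne0$. The problem belongs to $\mathcal P(N,\kappa,\Gamma)$ if*

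(i) *the spectrum of each $B_i$ lies in $\{0\}\cup[L_i/\kappa,L_i]$ for some $L_i>0$;*

(ii) *$d(x,\Omega)^2\le\frac{\Gamma}{m}\sum_{i=0}^Nd(x,\Omega_i)^2$ for all $x\in H$.*

For an affine problem and $p\in\Omega$ we have $\Omega_i=p+\ker B_i$. Let $P_i$ be the orthogonal projection onto $(\ker B_i)^\perp$, and put

$$R_i=I-2P_i,\qquad \bar P=\frac1m\sum_iP_i,\qquad \bar R=I-2\bar P.$$

Condition (ii) says that $\bar P\ge1/\Gamma$ on $(\Omega-p)^\perp$. Cimmino's method multiplies the error by $\bar R$ at each step. We write $\ell_i$ for the least nonzero spectral value of $B_i$.

**Lemma 1.** *Consider a problem in $\mathcal P(N,\kappa,\Gamma)$, and let $p\in\Omega$.*

(i) *If $x\notin\Omega_i$, then $G_{i,\phi}x-p=(I-\phi\eta_i(x)B_i)(x-p)$ and $1/L_i\le\eta_i(x)\le1/\ell_i$. If $\kappa=1$, the operator in parentheses is $I-\phi P_i$.*

(ii) *Every $x\in X_n$ satisfies $\|x-p\|\le\|x_0-p\|$ and $P_\Omega x=P_\Omega x_0$.*

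(iii) *For every $x\in X_n$ there is a random sequence $(i_t,s_t)_{t\le n}$, taking finitely many values, such that*

$$x-p=\mathbb E\big[(I-s_nB_{i_n})\cdots(I-s_1B_{i_1})\big](x_0-p),\qquad 0\le s_t\le2/\ell_{i_t}.\tag{3}$$

**Proof.** Put $e=x-p$. Since $A_i=0$, Tseng's step gives $u_i=P_{C_i}T_ix$. Hence $T_ix-u_i=\Pi_iT_ie$ and $\eta_i(x)=\langle B_ie,e\rangle/\|B_ie\|^2$, which gives (i). Moreover,

$$\|G_{i,\phi}x-p\|^2=\|e\|^2-\phi(2-\phi)\eta_i(x)\langle B_ie,e\rangle,$$

and $B_ie\perp\Omega-p$. This gives (ii). Once its length is fixed, a step acts linearly on the error, so (iii) follows by induction. □

For $m\ge3$, define polynomials by

$$\psi_0=1,\qquad\psi_1(t)=t,\qquad mt\,\psi_k(t)=(m-1)\psi_{k+1}(t)+\psi_{k-1}(t).\tag{4}$$

Put $\rho_*=2\sqrt{m-1}/m$. For $\rho_*<\rho<1$, let $r>r'>0$ be the roots of $(m-1)z^2-m\rho z+1$. Thus

$$r=\frac{m\rho+\sqrt{m^2\rho^2-4(m-1)}}{2(m-1)}.\tag{5}$$

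**Lemma 2.** *Let $m\ge3$ and $\rho_*<\rho<1$.*

(i) *The sequence $\psi_k(\rho)$ decreases, and $r^k\le\psi_k(\rho)\le ar^k$ for some $a$ independent of $k$.*

(ii) *If $|t|\le\rho$, then $|\psi_k(t)|\le\psi_k(\rho)$.*

(iii) *As $\rho\to1$, $-\log r\sim\frac m{m-2}(1-\rho)$. If $\rho=1-2/\Gamma$ with $\Gamma\ge40$, then $\rho>\rho_*$ and $r\ge e^{-10/\Gamma}$.*

**Proof.** (i) The quadratic is positive at $1$ and $r'<1$, so $r<1$. Hence $\rho-r=(1/r-r)/m>0$. Solving (4) gives

$$\psi_k(\rho)=ar^k-(a-1)r'^k,\qquad a=\frac{\rho-r'}{r-r'}>1,$$

which yields both bounds. The differences $d_k=\psi_k(\rho)-\psi_{k+1}(\rho)$ are positive, because $d_0>0$ and $(m-1)d_k=d_{k-1}+m(1-\rho)\psi_k(\rho)$.

(ii) Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kinds. Checking (4) shows that

$$\psi_k(\rho_*y)=(m-1)^{-k/2}\Big(\tfrac2m\mathsf T_k(y)+\tfrac{m-2}m\mathsf U_k(y)\Big).$$

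On $[-y_0,y_0]$ with $y_0\ge1$, each of $\mathsf T_k,\mathsf U_k$ is bounded in modulus by its value at $y_0$.

(iii) The identity $m(1-\rho)=(1-r)(m-1-1/r)$ gives the asymptotic formula. If $\Gamma\ge40$, then $\rho\ge0.95>2\sqrt2/3\ge\rho_*$. The value of the quadratic at $4/5$ is at most $0.36-0.12m\le0$, so $r\ge4/5$. The identity now gives $1-r\le4(1-\rho)=8/\Gamma$. Therefore $-\log r\le(1-r)/r\le10/\Gamma$. □

The next lemma is a form of the Bernstein–Walsh inequality.

**Lemma 3.** *For $\kappa\ge2$ there is a probability measure $\nu$ on $[1/\kappa,1]$ such that, for every $n$ and every polynomial $q$ of degree at most $n$,*

$$|q(-1/\kappa)|\le e^{4n/\sqrt\kappa}\,\|q\|_{L^2(\nu)}.$$

**Proof.** The function $b(\zeta)=\frac{\kappa+1}{2\kappa}-\frac{\kappa-1}{4\kappa}(\zeta+\zeta^{-1})$ maps the unit circle onto $[1/\kappa,1]$. Define $g>0$ by $\cosh g=1+4/(\kappa-1)$. Then $b(e^{-g})=-1/\kappa$ and $g\le\sqrt{8/(\kappa-1)}\le4/\sqrt\kappa$.

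Let $\nu$ be the image under $b$ of the Poisson measure of the point $e^{-g}$. Since $\zeta^nq(b(\zeta))$ is a polynomial in $\zeta$, the Poisson formula gives $e^{-ng}|q(-1/\kappa)|\le\int|q|\,d\nu$. □

## 3. Main Results

We now describe the methods that attain our bounds. The first acts on a single constraint. It tries Chebyshev-type steps from the shortest to the longest, and stops as soon as one of them would exceed the self-adaptive step.

> **Algorithm 1.** A sweep for constraint $i$, with parameters $(L,\kappa)$.
>
> **Step 0.** Let $k$ be the least odd integer with $k\ge280\sqrt\kappa$. Put $z_l=\sin^2(l\pi/k)$, and start with $l=(k-1)/2$.
>
> **Step 1.** Put $s=1/(4Lz_l)$. If $x\in\Omega_i$ or $s>\eta_i(x)$, stop.
>
> **Step 2.** Replace $x$ by $G_{i,\phi}x$, where $\phi=s/\eta_i(x)$.
>
> **Step 3.** If $l=1$, stop. Otherwise decrease $l$ by one and return to Step 1.

**Remark 1.** A sweep takes at most $141\sqrt\kappa$ steps, all with $0<\phi\le1$. It therefore never increases the distance to a solution, even if $(L,\kappa)$ are wrong.

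> **Algorithm 2.** An under-relaxed method for affine problems.
>
> Repeatedly choose $i$ uniformly from $\{0,\dots,N\}$. If $x\notin\Omega_i$, perform a sweep for constraint $i$ with the following parameters.
>
> **Version A.** Use $(L_i,\kappa)$.
>
> **Version B (no spectral information).** Draw an integer $a\ge1$ with probability proportional to $a^{-2}2^{-a/2}$. Draw $b$ uniformly from $\{0,\dots,a\}$. Use $(2^b/\eta_i(x),\,2^a)$.

The remaining two methods are for $\kappa=1$. In that case $G_{i,2}$ is the reflection in $\Omega_i$.

> **Algorithm 3.** Averaged non-backtracking reflections.
>
> Put $y_i^1=G_{i,2}\,x_0$ and $y_i^{n+1}=G_{i,2}\big(\frac1{m-1}\sum_{j\ne i}y_j^n\big)$. Output $x_n=\frac1m\sum_iy_i^n$.

> **Algorithm 4.** Randomized non-backtracking relaxation.
>
> Fix $\phi\in(0,2)$ and an index $i_0$. For $n\ge1$, draw $i_n$ uniformly from the indices other than $i_{n-1}$, and put $x_n=G_{i_n,\phi}\,x_{n-1}$.

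**Remark 2.** For comparison, let $f(x)=\frac1{2m}\sum_iL_i^{-1}\langle B_i(x-p),x-p\rangle$. This function is $1$-smooth, and it is $1/(\kappa\Gamma)$-strongly convex along $(\Omega-p)^\perp$. Its unit gradient step is an average of steps (2) with $\phi=1/(L_i\eta_i(x))\le1$. Adding a suitable constant inertia gives Nesterov's method [15], which needs $O(\sqrt{\kappa\Gamma}\log(\kappa\Gamma/\varepsilon))$ rounds.

## 4. Convergence Analysis

We begin with a family of reflections whose products all move a certain vector slowly. Let $\mathcal G$ be the group generated by $g_0,\dots,g_N$, subject only to $g_i^2=1$. Write $|w|$ for the length of the reduced word representing $w$. The Cayley graph of $\mathcal G$ is the $m$-regular tree, with distance $|u^{-1}w|$.

**Lemma 4.** *Let $m\ge3$ and $\rho_*<\rho<1$. There are a Hilbert space $K$, orthogonal involutions $R_0,\dots,R_N$ of $K$, and a unit vector $v$ such that $\|\bar R\|=\rho$ and*

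$$\langle R_{i_n}\cdots R_{i_1}v,v\rangle=\psi_{|g_{i_n}\cdots g_{i_1}|}(\rho)\tag{6}$$

*for every finite sequence of indices.*

**Proof.** This is the complementary series representation [17]. We give a direct construction, as for Gaussian waves on trees [18]. Write $\psi_k=\psi_k(\rho)$. We construct vectors $v_w$, $w\in\mathcal G$, with

$$\langle v_u,v_w\rangle=\psi_{|u^{-1}w|}.\tag{7}$$

Start with one edge and two unit vectors with inner product $\rho$. Suppose that (7) holds on a finite subtree. Let $w$ be a leaf, let $w'$ be its neighbour in the subtree, and put

$$y=\frac{m\rho\,v_w-v_{w'}}{m-1}.$$

For every $u$ in the subtree, $\langle y,v_u\rangle=\psi_{|u^{-1}w|+1}$. This is immediate for $u=w$, and follows from (4) otherwise. In particular,

$$\|y\|^2=\frac{m\rho\psi_1-\psi_2}{m-1}=\psi_2+\frac{1-\psi_2}{m-1}.$$

Take orthonormal vectors $\xi_1,\dots,\xi_{m-1}$ orthogonal to all vectors used so far, and let $\bar\xi$ be their mean. Assign the vectors $y+\sqrt{1-\psi_2}\,(\xi_j-\bar\xi)$ to the $m-1$ new neighbours of $w$. They have norm one and mutual inner products $\psi_2$, so (7) persists. Also, the vectors at all $m$ neighbours of $w$ sum to $m\rho v_w$.

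Exhaust the tree in this way, and let $K$ be the closed span of the $v_w$. By (7), the maps $R_iv_w=v_{g_iw}$ extend to orthogonal involutions of $K$. Let $v$ be the vector at the identity. Then (6) holds and $\bar Rv=\rho v$.

It remains to bound $\|\bar R\|$. Let $Z$ be a product of $2k$ independent uniformly chosen generators. Since $|w^{-1}Zw|\ge|Z|-2|w|$, Lemma 2(i) gives

$$\langle\bar R^{2k}v_w,v_w\rangle=\mathbb E\,\psi_{|w^{-1}Zw|}\le ar^{-2|w|}\,\mathbb E\,\psi_{|Z|}=ar^{-2|w|}\rho^{2k}.$$

Letting $k\to\infty$, we see that the spectral measure of each $v_w$ is supported in $[-\rho,\rho]$. These vectors span a dense subspace, so $\|\bar R\|=\rho$. □

We call the following instance the *tree problem*: $H=H_i=K$, $T_i=I$, $C_i=\{x:R_ix=x\}$ and $x_0=v$. It has $\Omega=\{0\}$ and belongs to $\mathcal P(N,1,2/(1-\rho))$.

We next make the two condition numbers multiply. We place the tree problem at the bottom of the spectrum, where only long steps affect it. We then add a second component that limits how often long steps can occur.

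**Lemma 5.** *Let $N\ge2$, $\kappa\ge1$ and $\Gamma\ge40$. There are a problem in $\mathcal P(N,\kappa,\Gamma)$ with $\Omega=\{0\}$ and a point $x_0\ne0$ with the following property. For every $n$, each $x$ of the form (3) with $\|x\|\le\frac65\|x_0\|$ satisfies*

$$\|x\|\ge\frac25\exp\Big(-\frac{80\,n}{\sqrt\kappa\,\Gamma}\Big)\|x_0\|.\tag{8}$$

*In particular, (8) holds for every $x\in X_n$.*

**Proof.** Apply Lemma 4 with $\rho=1-2/\Gamma$, and put $Q_i=(I-R_i)/2$ on $K$. We use the identity

$$I-2yQ_i=(1-y)I+yR_i,\qquad0\le y\le1.\tag{9}$$

If $\kappa<2$, take the tree problem. By (3) and (9), $x$ is a convex combination of vectors $v_w$ with $|w|\le n$. Hence $\|x\|\ge\langle x,v\rangle\ge e^{-10n/\Gamma}$, which implies (8).

Now let $\kappa\ge2$. Take $\nu$ from Lemma 3, and let $D$ be multiplication by the variable $b$ on $L^2(\nu)$. Put $H=H_i=K\oplus L^2(\nu)$ and $C_0=\ker Q_0\oplus L^2(\nu)$. For $i\ge1$, put

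$$C_i=\{0\},\qquad T_i=\kappa^{-1/2}Q_i\oplus D^{1/2}.$$

Then $B_0=Q_0\oplus0$ and $B_i=\kappa^{-1}Q_i\oplus D$ for $i\ge1$. Thus $\ell_0=1$, $\ell_i=1/\kappa$ for $i\ge1$, and we may take every $L_i=1$. The operator $\bar P$ is at least $1/\Gamma$ on $K$ and equals $N/m$ on $L^2(\nu)$. The problem therefore belongs to $\mathcal P(N,\kappa,\Gamma)$, and $\Omega=\{0\}$.

Take $x_0=(v,1)$, so that $\|x_0\|=\sqrt2$. Given a representation (3) of $x$, put

$$S=\sum_{t:\ i_t\ne0}\frac{s_t}{2\kappa}.$$

Each summand lies in $[0,1]$.

The second component of $x$ is the polynomial $q(b)=\mathbb E\prod_{t:\,i_t\ne0}(1-s_tb)$. It has degree at most $n$, and $\|q\|_{L^2(\nu)}\le\frac65\sqrt2<\sqrt3$. Since $1+2y\ge3^y$ on $[0,1]$, Jensen's inequality and Lemma 3 give

$$3^{\mathbb ES}\le\mathbb E\,3^S\le q(-1/\kappa)\le\sqrt3\,e^{4n/\sqrt\kappa}.$$

Consequently,

$$\mathbb ES\le\frac{4n}{\sqrt\kappa}+\frac12.\tag{10}$$

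On $K$, the $t$-th factor of (3) has the form (9), with $y=s_t/2$ if $i_t=0$ and $y=s_t/(2\kappa)$ otherwise. Conditionally on the sequence $(i_t,s_t)$, keep the letter $g_{i_t}$ with probability $y$, independently for each $t$. This produces a random word $w$, and the first component of $x$ is $\mathbb Ev_w$.

Let $\Lambda$ be the number of kept letters other than $g_0$. Then $\mathbb E\Lambda=\mathbb ES$. Since $g_0^2=1$, we also have $|w|\le2\Lambda+1$. Lemma 2, Jensen's inequality and (10) now give

$$\|x\|\ge\mathbb E\,\psi_{|w|}(\rho)\ge r^{2\mathbb ES+1}\ge\exp\Big(-\frac{80n}{\sqrt\kappa\,\Gamma}-\frac{20}\Gamma\Big).$$

Since $20/\Gamma\le1/2$ and $e^{-1/2}/\sqrt2>2/5$, this proves (8). The last assertion follows from Lemma 1. □

**Lemma 6.** *Suppose that the spectrum of $B_i$ lies in $\{0\}\cup[L/\kappa,L]$. Then a sweep with parameters $(L,\kappa)$ takes $x$ to a point $x'$ with*

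$$d(x',\Omega)^2\le d(x,\Omega)^2-\tfrac34\,d(x,\Omega_i)^2.\tag{11}$$

**Proof.** Put $p=P_\Omega x$. A sweep changes only the component $e=P_i(x-p)$ of the error, so it suffices to show that it at least halves $\|e\|$. We may assume that $\|e\|=1$.

Put $B=B_i/(4L)$ and $\alpha=1/(4\kappa)$. The spectral measure $\mu$ of $e$ with respect to $B$ is a probability measure on $[\alpha,1/4]$. Write $\theta_l=l\pi/k$ and

$$q_j(b)=\prod_{l=j}^{(k-1)/2}\Big(1-\frac b{z_l}\Big).$$

The sweep ends at $q_j(B)e$ for some $j\ge1$. Since $q_1(\sin^2\theta)=\sin(k\theta)/(k\sin\theta)$, we have

$$|q_1(b)|\le\frac1{k\sqrt b}\qquad(0<b\le1).\tag{12}$$

If $j=1$, the final norm is at most $2\sqrt\kappa/k\le1/2$. If $q_j(B)e=0$, there is nothing to prove. Otherwise $j\ge2$, and the step with root $z=z_{j-1}$ was rejected. This means that

$$\int b(b-z)\,q_j(b)^2\,d\mu(b)>0.\tag{13}$$

In particular $z<1/4$, so $\theta_{j-1}<\pi/6$. The indices $l=j,\dots,2j-2$ therefore all occur in $q_j$, and they satisfy $z_l\le\sin^2(2\theta_{j-1})\le4z$. We claim that

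$$b\,|q_j(b)|\le\frac{35\sqrt z}{k}\qquad(z/2\le b\le1/4).\tag{14}$$

Suppose first that $z/2\le b\le z_j$. All factors of $q_j(b)$ lie in $[0,1]$, and $j-1$ of them are at most $7/8$. Using $\sqrt z\le(j-1)\pi/k$ and $\max_{t\ge0}t(7/8)^t<2.76$, we obtain

$$b\,q_j(b)\le4z\Big(\frac78\Big)^{j-1}\le\frac{4\pi\sqrt z}k(j-1)\Big(\frac78\Big)^{j-1}\le\frac{35\sqrt z}k.$$

Suppose next that $z_j\le b\le1/4$, so that $\theta_j\le\pi/6$. Put $h(b)=\prod_{l<j}(b/z_l-1)$. Then

$$h(z_j)=\prod_{l<j}\frac{\sin(\theta_j-\theta_l)\sin(\theta_j+\theta_l)}{\sin^2\theta_l}=\prod_{l<j}\frac{\sin(\theta_j+\theta_l)}{\sin\theta_l}\ge1.$$

The function $h(b)/b$ increases for $b\ge z_j$, so $h(b)\ge b/z_j$. By (12),

$$b\,|q_j(b)|=\frac{b\,|q_1(b)|}{h(b)}\le\frac{z_j}{k\sqrt b}\le\frac{2\sqrt z}k.$$

This proves (14).

Put $M=35^2/k^2$. On the part of the support where $b\ge z/2$, we have $b^2\ge\alpha z/2$. Hence (14) gives $\int_{b\ge z/2}q_j^2\,d\mu\le2M/\alpha$. For the remaining part, (13) and (14) give

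$$\frac{\alpha z}2\int_{b<z/2}q_j^2\,d\mu\le\int_{b\le z}b(z-b)q_j^2\,d\mu\le\int_{b>z}b^2q_j^2\,d\mu\le Mz.$$

Therefore $\|q_j(B)e\|^2\le4M/\alpha=16\cdot35^2\kappa/k^2\le1/4$. □

Let $\mathcal N(\varepsilon)$ be the least $n$ with the following property: for every problem in $\mathcal P(N,\kappa,\Gamma)$ and every $x_0$, some $x\in X_n$ satisfies $d(x,\Omega)\le\varepsilon\,d(x_0,\Omega)$.

**Theorem 1.** *Let $N\ge2$, $\kappa\ge1$, $\Gamma\ge40$ and $0<\varepsilon\le1/10$. Then*

$$\frac1{160}\sqrt\kappa\,\Gamma\log\frac1\varepsilon\ \le\ \mathcal N(\varepsilon)\ \le\ 400\sqrt\kappa\,\Gamma\log\frac1\varepsilon.$$

*Version A of Algorithm 2 achieves $\mathbb E\|x-P_\Omega x_0\|^2\le\varepsilon^2d(x_0,\Omega)^2$ within the number of steps on the right. Version B achieves the same accuracy with an expected number of steps*

$$O\big(\sqrt\kappa\,\Gamma\log^3(2\kappa)\log(1/\varepsilon)\big).$$

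*For $x_0=0$, the point $P_\Omega x_0$ is the minimum-norm solution.*

**Proof.** The lower bound follows from Lemma 5, because $\log\frac2{5\varepsilon}\ge\frac12\log\frac1\varepsilon$.

By (11) and Definition 2(ii), a sweep for the most distant set multiplies $d(x,\Omega)^2$ by at most $1-3/(4\Gamma)$. A sweep for a uniformly chosen set does the same in expectation. Hence $\lceil\frac83\Gamma\log\frac1\varepsilon\rceil$ sweeps suffice, and each has at most $141\sqrt\kappa$ steps. By Lemma 1(ii), $d(x,\Omega)=\|x-P_\Omega x_0\|$. This proves the upper bound and the claim for Version A.

For Version B, let $a=\lceil\log_2(2\kappa)\rceil$. Since $1/\eta_i(x)\in[L_i/\kappa,L_i]$, some $b\in\{0,\dots,a\}$ satisfies $L_i\le2^b/\eta_i(x)<2L_i$. For this pair the hypothesis of Lemma 6 holds. The pair is drawn with probability at least $c/(\sqrt\kappa\log^3(2\kappa))$, where $c>0$ is absolute. Other draws do not increase the error, by Remark 1.

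Each iteration therefore multiplies $\mathbb E\,d(x,\Omega)^2$ by at most $1-3c/(4\sqrt\kappa\,\Gamma\log^3(2\kappa))$. Its expected number of steps is at most a constant multiple of $\sum_aa^{-2}$. □

For exact projections we can replace the order of magnitude by an identity.

**Theorem 2.** *Let $m=N+1\ge3$ and $\rho_*<\rho<1$. Consider all affine problems with $\kappa=1$ for which $\|\bar R\|\le\rho$ on $(\Omega-p)^\perp$. For every $n$,*

$$\sup_{\text{problems},\ x_0\notin\Omega}\ \ \inf_{x\in X_n}\frac{d(x,\Omega)}{d(x_0,\Omega)}=\psi_n(\rho).$$

*Algorithm 3, which does not use $\rho$, attains this bound for all $n$. The optimal asymptotic convergence factor is the number $r$ in (5), and*

$$\lim_{\rho\to1}\frac{\log r}{\log\rho}=\frac{N+1}{N-1}.$$

**Proof.** In the tree problem, every $x\in X_n$ is a convex combination of vectors $v_w$ with $|w|\le n$. By Lemma 2(i), $\|x\|\ge\langle x,v\rangle\ge\psi_n(\rho)$.

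Conversely, take any problem in the class and put $p=P_\Omega x_0$. Let $W_n$ be the average of all products $R_{i_n}\cdots R_{i_1}$ in which consecutive indices differ. By induction, Algorithm 3 gives $x_n-p=W_n(x_0-p)$.

Multiplying such a product on the left by a uniformly chosen $R_i$ shortens it with probability $1/m$ and lengthens it otherwise. Hence

$$m\bar RW_n=(m-1)W_{n+1}+W_{n-1},\qquad W_0=I,\quad W_1=\bar R.$$

Thus $W_n=\psi_n(\bar R)$, and Lemma 2(ii) gives $\|x_n-p\|\le\psi_n(\rho)\|x_0-p\|$. The remaining assertions follow from Lemma 2(i) and (iii). □

With $\rho=1-2/\Gamma$, the tree problem limits the exponential rate of every relaxation method to $(1+o(1))\frac{2m}{(m-2)\Gamma}$ as $\Gamma\to\infty$. The next theorem shows that a single projection per step approaches this constant as $\phi\uparrow2$.

**Theorem 3.** *Let $m\ge3$ and $0<\phi<2$. There is $C=C(m,\phi)$ such that, on every problem in $\mathcal P(N,1,\Gamma)$, Algorithm 4 satisfies*

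$$\mathbb E\,d(x_n,\Omega)^2\le C\sqrt\Gamma\,\exp\Big(-\frac{2m\phi}{m-\phi}\cdot\frac n{\Gamma(1+C\Gamma^{-1/4})}\Big)\,d(x_0,\Omega)^2.$$

**Proof.** We work in $(\Omega-p)^\perp$, where $p=P_\Omega x_0$. Let $e$ be the current error, $j$ the last index and $i$ the next index. Primes denote values after one step, and expectations are conditional on the past. Put

$$\beta=\frac\phi{m-\phi},\qquad\delta=\phi(2-\phi),\qquad\tau=\Gamma^{-1/2},\qquad\mathcal E=\langle\bar Pe,e\rangle.$$

Let $y=e+\beta P_je$. Since $e'=e-\phi P_ie$, we have

$$y'=e'+\beta P_ie'=e-(m-1)\beta P_ie,\qquad\mathbb Ey'=y-m\beta\bar Pe.$$

Let $F$ be the spectral projection of $\bar P$ for $[0,\tau]$. From $P_l\le m\bar P$ we get $\|FP_l\|^2\le m\tau$ and $\|FP_le\|^2\le m^2\tau\mathcal E$ for every $l$. Also $\|F\bar Pe\|^2\le\tau\mathcal E$. Expanding $\|Fy+F(y'-y)\|^2$, we obtain

$$\mathbb E\|Fy'\|^2\le\|Fy\|^2-2m\beta\langle\bar PFe,e\rangle+C_1\tau\mathcal E$$

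for some $C_1=C_1(m,\phi)$.

Next put $U=\|e\|^2+\frac\delta m\|P_je\|^2$. Since $\|e'\|^2=\|e\|^2-\delta\|P_ie\|^2$ and $\|P_ie'\|\le\|P_ie\|$,

$$\mathbb EU'\le\|e\|^2-\frac\delta m\sum_{l\ne j}\|P_le\|^2=U-\delta\mathcal E.$$

Let $V=\|Fy\|^2+(C_1+2m\beta)\tau U/\delta$. We have $\langle\bar PFe,e\rangle\ge\|Fe\|^2/\Gamma$ and $\tau\mathcal E\ge\|(I-F)e\|^2/\Gamma$. Therefore

$$\mathbb EV'\le V-2m\beta\big(\langle\bar PFe,e\rangle+\tau\mathcal E\big)\le V-\frac{2m\beta}\Gamma\|e\|^2.$$

Finally, $c\tau\|e\|^2\le V\le(1+C\sqrt\tau)\|e\|^2$, with positive constants depending only on $m$ and $\phi$. Iterating proves the theorem. □

**Remark 3.** The hypothesis $N\ge2$ in Theorem 1 cannot be dropped, by Young's theorem. If $\phi$ is restricted to $[0,1]$, however, Theorem 1 also holds for $N=1$. To see this, replace the tree in Lemma 5 by two lines in $\mathbb R^2$ whose angle has cosine $\rho$, and let $v$ be their unit bisector. Each factor is now a convex combination of $I$ and the projection onto a line. An alternating product $W$ of $k$ such projections has $\langle Wv,v\rangle\ge\rho^k$. The proof then goes through with $\rho^{4\mathbb ES+1}$ in place of $r^{2\mathbb ES+1}$.

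**Remark 4.** The bound $2$ on $\phi$ cannot be replaced by any $\bar\phi>2$. Let $\kappa=1$ and $1\le s\le\Gamma$. Choose an odd $j=O(\log\Gamma)$ with $(\bar\phi-1)^j\ge\Gamma$. Then $I-sP_i=(I-\phi P_i)^j$ for some $\phi\in[1,\bar\phi]$. Averaging over $i$ produces $I-s\bar P$ in $j$ rounds. Chebyshev step sizes [10] then halve the error in $O(\sqrt\Gamma\log\Gamma)$ rounds, with a constant depending on $\bar\phi$.

## 5. Applications

### 5.1. The Relaxed Inertial Tseng Method

The algorithm of [1] forms $w_k=(1-\alpha_k)(x_k+\theta_k(x_k-x_{k-1}))$. It then takes a convex combination of $w_k$ and the points $G_{i,\phi}w_k$. Its inertia is truncated so that $\theta_k\|x_k-x_{k-1}\|\le\gamma_k$ for a prescribed sequence $(\gamma_k)$. Such inertia does not escape the lower bound.

**Corollary 1.** *Let $N\ge2$, $\kappa\ge1$ and $\Gamma\ge40$, and fix $(\gamma_k)$ and $n$. There is a problem in $\mathcal P(N,\kappa,\Gamma)$ on which this algorithm, started at $x_0=x_1=0$ and run with any weights and any $\phi\in[0,2]$, satisfies*

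$$d(x_{n+1},\Omega)\ge\tfrac13\exp\big(-80n/(\sqrt\kappa\,\Gamma)\big)\,d(0,\Omega).$$

**Proof.** Let $\hat x$ be the starting point in Lemma 5. Translate that problem so that its solution is $p=-t\hat x$, where $t>0$. The scaled errors $e_k=(x_k-p)/t$ follow the same iteration, anchored at $\hat x$, with inertial terms of norm at most $\gamma_k/t$. By Lemma 1(ii), $\|e_{n+1}\|\le\|\hat x\|+O(1/t)$.

Freeze the step lengths and weights of the actual run, and delete the inertial terms. This gives a point $x$ of the form (3). Each linear factor has norm at most $2\kappa$, so $\|x-e_{n+1}\|=O(1/t)$, uniformly in the parameters. For large $t$, Lemma 5 applies to $x$ and gives the claim. □

### 5.2. Convex Feasibility without Regularity

Let $T_i=I$ and $A_i=0$, let the $C_i$ be closed convex sets with a common point, and put $\Delta(x)=\frac1m\sum_id(x,C_i)^2$. Averaged projections are gradient steps for $\Delta/2$, so they give $\Delta(x_n)=O(1/n)$.

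For two sets, Halpern's iteration for the product of the two reflections has residual $O(1/n)$ [22]. After one further projection, this is a relaxation method with $\Delta=O(1/n^2)$. No such method exists for three sets.

**Corollary 2.** *For $m\ge3$ and $n\ge1$, there are $m$ closed subspaces and a point $x_0$ at distance one from their intersection such that $\Delta(x)\ge1/(70n)$ for every $x\in X_n$.*

**Proof.** Take the tree problem with $\Gamma=40n$. Then $\Delta(x)\ge\|x\|^2/\Gamma\ge e^{-20n/\Gamma}/\Gamma\ge1/(70n)$. □

### 5.3. Kaczmarz's Method

Let $M$ be a matrix with unit rows, and let $\sigma$ be its least nonzero singular value. Kaczmarz's method for $Mx=0$ applies a relaxed projection onto one row's hyperplane at each step. With uniformly random rows and no relaxation, it halves the root-mean-square error in $O(\|M\|_F^2/\sigma^2)$ steps [23].

We show that this cannot be improved in general, even by a schedule designed for the matrix. The construction uses $\mathbb Z_2$-covers of graphs, as in [24].

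**Theorem 4.** *There are an absolute constant $C$ and matrices $M$ with unit rows, two nonzero entries per row, three per column, and arbitrarily small $\sigma$, with the following property. Choose any $n$ rows and relaxation parameters in $[0,2]$. The choice may be random and may depend on $M$, but not on $x_0$. Then some $x_0\notin\ker M$ satisfies*

$$\mathbb E\,d(x_n,\ker M)\ge\Big(1-\frac{Cn\sigma^2}{\|M\|_F^2}\Big)\,d(x_0,\ker M).$$

**Proof.** By [25], there are arbitrarily large connected cubic bipartite graphs $(V_0,E_0)$ whose nonzero Laplacian eigenvalues are at least $\gamma=3-2\sqrt2$. Put $k=|V_0|$. The edges split into three perfect matchings, so every edge lies on a cycle.

Let $V=V_0\times\{\pm1\}^{E_0}$. For each edge $e=uv$, join $(u,z)$ to $(v,z')$, where $z'$ is $z$ with its $e$-coordinate reversed. The resulting graph is cubic. Let $M$ be its oriented incidence matrix divided by $\sqrt2$. Then $\|M\|_F^2=3|V|/2$.

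We first estimate $\sigma$. For $J\subset E_0$, consider the functions $f(u)\prod_{e\in J}z_e$ with $f\in\mathbb R^{V_0}$. These subspaces decompose $\mathbb R^V$ orthogonally and are invariant under $M^{\mathsf T}M$. On each, the Rayleigh quotient is $\mathcal Q_J(f)/(2\|f\|^2)$, where

$$\mathcal Q_J(f)=\sum_{uv\in E_0}(f_u-\chi_{uv}f_v)^2,$$

and $\chi_e=-1$ for $e\in J$, $\chi_e=1$ otherwise.

If $\chi_{uv}=t_ut_v$ for some signs $(t_u)$, then $\mathcal Q_J$ is orthogonally equivalent to the Laplacian form. Its nonzero eigenvalues are then at least $\gamma$.

Otherwise, every $f$ has an edge $uv$ with $\chi_{uv}f_uf_v\le0$, and so $f_u^2\le\mathcal Q_J(f)$. Let $h=|f|$, with mean $\bar h$. The spectral gap gives $\gamma\|h-\bar h\|^2\le\mathcal Q_J(f)$. Hence $\bar h\le(1+\gamma^{-1/2})\mathcal Q_J(f)^{1/2}$, and

$$\|f\|^2=k\bar h^2+\|h-\bar h\|^2\le C'k\,\mathcal Q_J(f).$$

The set $J=\{e\}$ is of this second kind, because $e$ lies on a cycle, and $\mathcal Q_{\{e\}}(1)=4$. We conclude that $c/k\le\sigma^2\le2/k$ for an absolute $c>0$, and that each coordinate function $z_e$ is orthogonal to $\ker M$.

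Reflection in a row's hyperplane exchanges the values at the two ends of an edge. By (9), the expected iteration matrix $W$ is therefore a convex combination of permutations $\pi$, each a product of at most $n$ such exchanges. Each exchange moves two vertices across one edge, and crossing an edge changes one coordinate of $z$. Thus

$$\sum_{e\in E_0}\langle z_e\circ\pi,z_e\rangle\ge|V||E_0|-4n.$$

We have $\|z_e\|^2=|V|$ and $|V||E_0|=k\|M\|_F^2$. Hence some $e$ satisfies

$$\langle Wz_e,z_e\rangle\ge\Big(1-\frac{4n}{k\|M\|_F^2}\Big)\|z_e\|^2.$$

Take $x_0=z_e$. The iterates remain orthogonal to $\ker M$, and $1/k\le\sigma^2/c$, so the result follows. □

**Remark 5.** Grouping these rows by the three matchings gives three subspaces of a finite-dimensional space, with $\Gamma=3/\sigma^2$ of order $k$. Each of the three reflections moves at most a fraction $2/k$ of the vertices across lifts of a given edge $e$. Starting from $x_0=z_e$, every $x\in X_n$ therefore has $\|x\|\ge(1-4n/k)\|x_0\|$. Halving the error thus takes order $\Gamma$ rounds in finite dimensions as well, even with adaptive parameters.

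## 6. Numerical Illustration

Table 1 compares asymptotic convergence exponents with the exponent $-\log\rho$ of Cimmino's method. The entries are evaluations of formulas, not the results of experiments. For $N\ge2$ we use the optimal factor (5). For $N=1$ we use Young's factor per projection, $\rho/(1+\sqrt{1-\rho^2})$, which Chebyshev inertia attains for every $N$.

**Table 1.** Speed-up over Cimmino's method obtained by relaxation when $\kappa=1$.

| | $N=1$ | $N=2$ | $N=5$ |
|---|---|---|---|
| $\rho=0.99$ | 14.1 | 3.13 | 1.51 |
| $\rho=0.9999$ | 141.4 | 3.00 | 1.50 |
| $\rho\to1$ | $\infty$ | 3 | 3/2 |

## 7. Conclusions

For affine split problems with at least two output sets, relaxation in $[0,2]$ and convex averaging lower the complexity from order $\kappa\Gamma$ to order $\sqrt\kappa\,\Gamma$, and no further. Reaching $\sqrt{\kappa\Gamma}$ requires leaving this class, for example through untruncated inertia. For exact projections, the best gain over Cimmino's method tends to the factor $(N+1)/(N-1)$.

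Two questions remain open here. The first is the optimal dependence on $\kappa$ for general convex sets and nonzero cost operators, where we have only the lower bound. The second is the complexity for one output set when $\kappa>1$ and over-relaxation is allowed.
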